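# Optimal Differentially Private $t$-Values for Ordinary Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression is often run to learn whether a coefficient is nonzero, and the answer is read off a $t$-value. Sheffet showed how to approximate $t$-values from a differentially private projection of well-spread data. His intervals, however, exceed those of Ordinary Least Squares (OLS) by a factor that diverges as the approximation becomes accurate. We determine the shortest possible length, including its leading constant, as a function of the design and the privacy level. First, we define an explicit variance $V_\mu(X)$ and give a polynomial-time algorithm, satisfying $\mu$-Gaussian differential privacy, whose $t$-value has Gaussian tails up to a factor $1+o(1)$. On well-spread data its standard error is $(1+o(1))\sigma\sqrt{V_\mu(X)}$. Second, we prove a matching finite-sample lower bound for every design. Lastly, we evaluate $V_\mu$ for balanced and Gaussian designs.

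## 1. Introduction

Least squares serves to test hypotheses as well as to predict. In the model $y=X\beta+e$, with $X\in\mathbb R^{n\times p}$ and $e\sim\mathcal N(0,\sigma^2I)$, OLS reports an estimate of $\beta_j$ and a standard error. The estimation error divided by the standard error is the *$t$-value*, whose known distribution yields intervals and tests. When the rows describe people, we would like the same two numbers under differential privacy.

Sheffet (2017, Theorem 3.1) obtained them from a Gaussian projection of $A=[X;y]$ to $r$ rows. He assumes that the rows of $A$ have norm at most $B$, and that $\sigma_{\min}(A)^2$ passes a threshold $w^2$ of order $B^2\sqrt{r\ln(1/\delta)}/\epsilon$. The projected $t$-value then has the density of $T_{r-p}$ up to factors $e^{\pm(r-p)/(n-p)}$. Its standard error is about $\sqrt{(n-p)/(r-p)}$ times that of OLS. The guarantee is therefore accurate only when the interval is long.

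We give a private $t$-value that is accurate and has the smallest possible standard error. Let $\operatorname{clip}_\tau$ be the projection onto $[-\tau,\tau]$, let $H_\tau(u)=\int_0^u\operatorname{clip}_\tau$ be Huber's loss, and let $Z\sim\mathcal N(0,1)$. Under $\mu$-Gaussian differential privacy ($\mu$-GDP), the OLS variance factor $(X^{\mathsf T}X)^{-1}_{jj}$ is replaced by $V_\mu(X)$, where

$$
\frac1{V_\mu(X)}=\min_{v:\,v_j=1}\ \max_{\tau\ge0}\Big\{2\sum_{i=1}^n\mathbb E\,H_\tau(x_i^{\mathsf T}v\,Z)-\frac{4\tau^2}{\mu^2}\Big\}.\tag{1}
$$

**The Algorithm.** Algorithm 1 corrects a rough fit by one noisy sum of clipped residuals. Almost all of the privacy budget goes to that sum. The clipping functions depend on $X$, so they too are found privately.

For summands $f_i$ of Euclidean norm at most $\Gamma$, we write $\mathsf{Sum}[f_i;\Gamma]$ for $\sum_if_i$ plus independent $\mathcal N(0,4\Gamma^2/\mu_0^2)$ noise in each coordinate. Here $\mu_0^2$ is the budget of the current step divided by its number of sums. For a symmetric matrix, noise is added to the upper triangle and mirrored.

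---

**Algorithm 1: A private estimate and standard error.**

**Input:** $(X,y)$, a coordinate $j$, and public parameters $\mu\le1$, $h\ge p/n$, $\Lambda\ge1$, $\nu\in(0,\frac12)$. Put

$$a=(h\sqrt p/\mu)^{1/5},\quad L=\lceil\ln(3n\Lambda/\nu)\rceil,\quad \omega=1+h/\mu^2,\quad \Theta=\omega/a^4,\quad N=n^2.$$

We require $a\le1/4$.

1. **Whiten** (budget $a\mu^2$). Start from $M=\Lambda I$. For $L+1$ rounds, put $u_i=M^{-1/2}x_i$ and $G=\mathsf{Sum}[u_iu_i^{\mathsf T}\mathbf 1\{\|u_i\|^2\le h\};h]$. After each round but the last, replace $M$ by $M^{1/2}(G+10^{-3}I)M^{1/2}$. Return $\bot$ if $M$ ever fails to be positive definite, or if the last $G$ has $\|G-I\|>10^{-2}$.

   Discard the rows with $\|u_i\|^2>h$. Put each other row independently in $P$ with probability $a$, and otherwise in $R$. Write $M^{-1/2}e_j=\lambda\ell$ with $\lambda>0$ and $\|\ell\|=1$.

2. **Pilot** (budget $\mu^2/2$, sums over $P$). Let $\tilde n=\mathsf{Sum}[1;1]$, $\theta_0=0$ and $\sigma_0=n^2\Lambda$. For $0\le k<4L$, put $r_i=\operatorname{clip}_{L\sigma_k}(y_i-u_i^{\mathsf T}\theta_k)$ and
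$$\theta_{k+1}=\theta_k+a^{-1}\mathsf{Sum}[r_iu_i;L\sigma_k\sqrt h],\qquad \sigma_{k+1}^2=\max\{\sigma_k^2/4,\ \mathsf{Sum}[r_i^2;L^2\sigma_k^2]/\tilde n\}.$$
Let $\tilde\theta=\theta_{4L}$, and let $\tilde\sigma$ be the integer power of $1+1/n$ nearest to $\sigma_{4L}$.

3. **Fit** (budget $a\mu^2$, sums over $R$). For each integer power $\tau$ of $1+a$ in $[1/(2\sqrt n),L\sqrt h]$, start from $v_0=0$. For $0\le k<N$, put $\psi_{k,i}(z)=\operatorname{clip}_\tau(u_i^{\mathsf T}v_k\,z)$ and
$$v_{k+1}=v_k+\tfrac\Theta N\big(\ell-\mathsf{Sum}[\mathbb E[Z\psi_{k,i}(Z)]\,u_i;\tau\sqrt h]\big).$$
Let $\psi_i=\frac1N\sum_{k<N}\psi_{k,i}$.

4. **Select** (budget $a\mu^2$, sums over $R$). For each $\tau$, let $\tilde W=\max\{0,\mathsf{Sum}[\mathbb E\psi_i(Z)^2;\tau^2]\}+4\tau^2/\mu^2$. Keep the $\tau$ that minimizes $\tilde W+\|v_N\|^2/\Theta$.

5. **Release** (budget $(1-3a)\mu^2$, sum over $R$). Return
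$$\tilde\beta_j=\lambda\Big(\ell^{\mathsf T}\tilde\theta+\tilde\sigma\,\mathsf{Sum}\Big[\psi_i\Big(\frac{y_i-u_i^{\mathsf T}\tilde\theta}{\tilde\sigma}\Big);\tau\Big]\Big),\qquad \tilde s=\lambda\tilde\sigma\sqrt{\tilde W}.$$

---

**Our Contribution and Organization.** Section 3 gives the main theorem: $(\tilde\beta_j-\beta_j)/\tilde s$ has Gaussian tails up to a factor $1+o(1)$, and $\tilde s^2=(1+o(1))\sigma^2V_\mu(X)$. Up to logarithmic factors, our hypothesis follows from Sheffet's. It is stated in terms of leverage, so the condition number enters only through a logarithm. Section 4 shows that the resulting one-sided test is asymptotically uniformly most powerful among $\mu$-GDP tests. This holds design by design, whether the privacy noise is negligible, comparable to the sampling error, or dominant. The lower bound allows the competitor to know $X$ and $\sigma$. Hence protecting the covariates has no first-order cost on well-spread data. Proofs appear in the appendices.

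**Discussion.** Exact laws for the Gaussian projection were derived by Ahfock et al. (2021) and Browne and Andrews (2023). They do not reduce its variance. Other private tests and intervals for regression are given by Barrientos et al. (2019), Alabi and Vadhan (2022) and Lin et al. (2026). Smith (2011) and Avella-Medina (2021) recover non-private limit laws when the noise is asymptotically negligible.

When the noise is not negligible, the guarantees we know for this problem hold up to constant or logarithmic factors. See Karwa and Vadhan (2018) for a Gaussian mean, Cai et al. (2021) and Brown et al. (2024b) for the whole vector $\beta$, and Asi et al. (2025) and Brown et al. (2026) for one parameter. The closest optimality results are those of Canonne et al. (2019), who show that noisy clamped likelihood ratios test simple hypotheses optimally up to a constant factor, and Awan and Slavković (2018), who find exactly optimal tests for binomial data. To our knowledge, the sharp constant for a regression coefficient is new.

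Several ingredients are borrowed. The variational problem behind (1) is the classical trade-off between variance and gross-error sensitivity (Huber, 1964; Hampel, 1974; Krasker, 1980; Rieder, 1994). Step 1 follows Kamath et al. (2019) and Biswas et al. (2020). Step 2 is analyzed by showing that nothing is clipped, as in Brown et al. (2024a). Step 3 is private dual ascent (Hsu et al., 2016), and Step 5 is a one-step estimator (Bickel, 1975). The lower bound combines a clamping decomposition like that of Canonne et al. with the idea behind the reverse Bobkov inequality (Barthe and Maurey, 2000).

The result has limits. A run treats one coefficient, whereas one projection serves them all. We control tail probabilities, which is what intervals and tests use, and not densities. Our $o(1)$ decays slowly and carries unoptimized logarithms, and some of the works above allow larger $p$. Finally, the constant is sharp for GDP. For a single pair $(\epsilon,\delta)$, our bounds differ by a factor $O(\sqrt{\ln(1/\delta)})$.

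## 2. Preliminaries and OLS Background

**Notation.** The rows of $X$ are $x_i^{\mathsf T}$, and $e_j$ is the $j$-th basis vector. A design of full column rank has *leverage at most $h$* if $x_i^{\mathsf T}(X^{\mathsf T}X)^{-1}x_i\le h$ for all $i$. This forces $h\ge p/n$. Throughout, $n\ge2$ and $0<\mu\le1$.

**The Gaussian distribution.** We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard density, distribution function and tail, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Besides standard concentration inequalities, we use two facts. Let $S$ be a sum of independent centered variables, each at most $\kappa$ in absolute value, with $\operatorname{Var}S=1$.

* **(F1)** (Feller, 1943.) If $\kappa(1+|x|)^3$ is below a small absolute constant, then $\Pr[S>x]=\bar\Phi(x)\,(1+O(\kappa(1+|x|)^3))$.
* **(F2)** (Goldstein, 2010.) There is a coupling of $S$ and $Z$ with $\mathbb E|S-Z|\le\kappa$.

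Both remain true if one summand is a centered Gaussian of any variance, since it is a limit of sums of small bounded variables.

**Differential Privacy.** Two inputs are neighbors if they differ in one row $(x_i,y_i)$. An algorithm is *$\mu$-GDP* if, for every set $\mathcal S$ of outputs, $\Phi^{-1}(\Pr[\text{output}\in\mathcal S])$ changes by at most $\mu$ between neighbors (Dong et al., 2022). Each $\mathsf{Sum}$ is $\mu_0$-GDP, and squared parameters add under adaptive composition. For $\epsilon\le1$ and $\delta\le1/e$, the choice $\mu=\epsilon/(2\sqrt{\ln(1/\delta)})$ gives $(\epsilon,\delta)$-differential privacy.

**Background on OLS.** A linear estimator $c^{\mathsf T}y$ is unbiased for $\ell^{\mathsf T}\beta$ exactly when $X^{\mathsf T}c=\ell$. The least value of $\|c\|^2$ under this constraint is $V_0=\ell^{\mathsf T}(X^{\mathsf T}X)^{-1}\ell$. It is attained by the OLS weights $c=X(X^{\mathsf T}X)^{-1}\ell$.

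## 3. OLS over Clipped Residuals

Privacy replaces the linear terms $c_ie_i$ by bounded ones. For a tuple $\psi=(\psi_i)$ of bounded odd functions, put $\|\psi\|_\infty=\max_i\sup_z|\psi_i(z)|$ and

$$c_i(\psi)=\mathbb E[Z\psi_i(Z)],\qquad Q(\psi)=\sum_i\mathbb E\psi_i(Z)^2,\qquad \|\psi\|_\mu^2=Q(\psi)+\frac{4\|\psi\|_\infty^2}{\mu^2}.$$

The two terms of $\|\psi\|_\mu^2$ are the sampling variance and the noise variance. Note that $\|c(\psi)\|^2\le Q(\psi)$. Define

$$V_\mu(X,\ell)=\inf\{\|\psi\|_\mu^2:\ X^{\mathsf T}c(\psi)=\ell\},\qquad V_\mu(X)=V_\mu(X,e_j).\tag{2}$$

**Proposition 3.1.** *Let $X$ have full column rank, let $\ell\ne0$, and write $V=V_\mu(X,\ell)$.*

1. *Formula (1) holds for $V$, with the constraint $\ell^{\mathsf T}v=1$. If $(v,\tau)$ attains it and $t=Xv$, then $\sum_i\mathbb E(|t_iZ|-\tau)_+=4\tau/\mu^2$, and $\psi_i^*(z)=V\operatorname{clip}_\tau(t_iz)$ attains (2).*
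2. *The map $\ell\mapsto\sqrt{V_\mu(X,\ell)}$ is a norm.*
3. *If $X$ has leverage at most $h$, then $V_0\le V\le(1+O(h\ln n/\mu^2))V_0$ and $\|\psi^*\|_\infty^2=O(h\ln n)V_0$.*

Call $X$ *well-spread* if it has leverage at most $h$ and $\Lambda^{-1}I\preceq X^{\mathsf T}X\preceq\Lambda I$. The following is our main theorem.

**Theorem 3.2.** *Algorithm 1 is $\mu$-GDP on all real inputs and runs in polynomial time. There is an absolute constant $C$ such that the following holds whenever*

$$\eta:=(CL)^C\Big(\frac{h\sqrt p}{\mu}\Big)^{1/5}\le1.$$

*Let $y\sim\mathcal N(X\beta,\sigma^2I)$, where $\|X\beta\|\le\Lambda$ and $\Lambda^{-1}\le\sigma\le\Lambda$. Let $\mathcal A$ be the event that the output is not $\bot$, and put $\tilde t=(\tilde\beta_j-\beta_j)/\tilde s$.*

1. *For every $X$ and every $x\ge0$,*
$$e^{-\eta}\,\bar\Phi(x)\Pr[\mathcal A]-\nu\ \le\ \Pr[\mathcal A\text{ and }\tilde t>x]\ \le\ e^{\eta}\,\bar\Phi(x)\Pr[\mathcal A]+\nu.$$
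*The same bounds hold for $-\tilde t$.*
2. *If $X$ is well-spread, then with probability at least $1-\nu$ the event $\mathcal A$ occurs and*
$$e^{-\eta}\le\frac{\tilde s}{\sigma\sqrt{V_\mu(X)}}\le e^\eta.$$

**Corollary 3.3.** *In the same setting, let $z$ solve $e^\eta\bar\Phi(z)=\alpha/2$. Report $\tilde\beta_j\pm z\tilde s$, or the whole line on $\bot$. For every design, this interval contains $\beta_j$ with probability at least $1-\alpha-2\nu$.*

To compare with Sheffet's theorem, take $\mu=\epsilon/(2\sqrt{\ln(1/\delta)})$. Data meeting his threshold have leverage at most $h=B^2/w^2\le\mu/\sqrt r$, and they lie in a range polynomial in $n$ after scaling to $B=1$. Thus $h\sqrt p/\mu\le\sqrt{p/r}$, and $\eta\to0$ once $r/p$ exceeds a suitable polylogarithm. His squared standard error exceeds that of OLS by a factor of order

$$\frac nr\ \ge\ nh\cdot\frac h{\mu^2}\ \ge\ p\cdot\frac h{\mu^2},$$

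and this factor must diverge for his approximation error to vanish. Our factor is $V_\mu/V_0\le1+O(h\ln n/\mu^2)$.

**Rejecting the Null Hypothesis.** Fix $\alpha\in(\nu,\frac12)$ and let $z$ solve $e^\eta\bar\Phi(z)+\nu=\alpha$. Reject "$\beta_j\le b$" when $\mathcal A$ occurs and $(\tilde\beta_j-b)/\tilde s>z$. By Theorem 3.2, this test has level $\alpha$ for every design. On well-spread designs, as $\eta,\nu\to0$, its power is

$$\Phi\Big(\frac{\beta_j-b}{\sigma\sqrt{V_\mu(X)}}-z_\alpha\Big)+o(1).\tag{3}$$

### 3.1 Evaluating $V_\mu$, Finding the Sample Size

**Corollary 3.4.**

1. *Suppose column $j$ has entries $\pm1$ and is orthogonal to the other columns. Then $V_\mu(X)=1/(n\Pr[|Z|\le\tau])$, where $\mathbb E(|Z|-\tau)_+=4\tau/(n\mu^2)$.*
2. *Suppose the rows are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, that $p\le n^{0.3}$, and that $n\mu^2=k$ is fixed. Let $\Xi$ be a product of two independent standard Gaussians. Let $\tau$ solve $\mathbb E(|\Xi|-\tau)_+=4\tau/k$, and put $\mathcal E(k)=\mathbb E[\Xi\operatorname{clip}_\tau(\Xi)]$. Then $nV_\mu(X)/(\Sigma^{-1})_{jj}\to1/\mathcal E(k)$ in probability.*

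In a balanced experiment, the ratio $V_0/V_\mu$ is about $0.34$, $0.75$ and $0.95$ when $n\mu^2$ equals $4$, $36$ and $396$. For Gaussian rows, one may take $h=O((p+\ln n)/n)$, so $\eta\to0$ if $L$ is polylogarithmic. Level $\alpha$ and power $1-\alpha'$ against $\beta_j=0$ are then reached when

$$n\,\mathcal E(n\mu^2)=(1+o(1))\,(z_\alpha+z_{\alpha'})^2\,\sigma^2(\Sigma^{-1})_{jj}/\beta_j^2.$$

## 4. A Matching Lower Bound

**Theorem 4.1.** *Let $X$ be any design of full column rank, with leverage at most $h$. Let $v$ and $\psi^*$ be as in Proposition 3.1 for $\ell=e_j$, and put*

$$\kappa=\frac{2\|\psi^*\|_\infty}{\sqrt{V_\mu(X)}}\le\min\{\mu,\ O(\sqrt{h\ln n})\}.$$

*Consider a test that may depend on $X$ and $\sigma$, and that is $\mu$-GDP under changes of one entry of $y$. Suppose it rejects with probability at least $1-\alpha'$ at $\beta$, and at most $\alpha$ at the null point $\beta-(\beta_j-b)v$. If $\alpha,\alpha'>0$ and $\alpha+\alpha'<1$, then*

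$$|\beta_j-b|\ \ge\ \frac{z_\alpha+z_{\alpha'}}{1+\kappa/\min\{\alpha,\alpha'\}}\ \sigma\sqrt{V_\mu(X)}.$$

*The same conclusion holds for an $(\epsilon,\delta)$-differentially private test, with $\mu=\sqrt{\pi/2}\,(e^\epsilon-1)$, provided $\delta\le\mu^2/4$.*

Since $\eta\to0$ implies $\kappa\to0$, no $\mu$-GDP test of level $\alpha$ exceeds the power (3) by more than $o(1)$ at an alternative $\beta_j>b$.

The theorem also bounds intervals. Suppose a $\mu$-GDP interval misses on each side with probability at most $\alpha/2$. Apply the theorem, with $\alpha'=\frac12$, to the tests "the upper endpoint is below $b$" and "the lower endpoint is above $b$". At every $\beta$, the medians of the two endpoints are then at least

$$\frac{2z_{\alpha/2}\,\sigma\sqrt{V_\mu(X)}}{1+2\kappa/\alpha}$$

apart. On well-spread designs, Corollary 3.3 attains this length up to a factor $1+o(1)$.

## A. Privacy and the Optimal Variance

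### A.1 Privacy and Running Time of Algorithm 1

Draw the coins for $P$ and $R$ in advance for all $n$ indices, and condition on them. Given the earlier noisy sums, each summand depends only on its own row and obeys the stated norm bound. A discarded row contributes zero.

An index assigned to $P$ is read only in Steps 1 and 2, at total cost $(a+\frac12)\mu^2\le\mu^2$. An index assigned to $R$ is read only in Steps 1, 3, 4 and 5, at total cost $\mu^2$. The output is a function of the noisy sums, so it is $\mu$-GDP.

Each $\psi_i$ is piecewise linear with $O(n^2)$ pieces, so all expectations have closed forms in $\varphi$ and $\Phi$. The algorithm uses $\operatorname{poly}(n,L)$ real arithmetic operations, matrix square roots, Gaussian samples and evaluations of these functions. ∎

### A.2 Proof of Proposition 3.1

For $t\neq0$, let $\mathcal I(t)=\max_{\tau\ge0}\{2\sum_i\mathbb EH_\tau(t_iZ)-4\tau^2/\mu^2\}$. We have

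$$2H_\tau(u)=\operatorname{clip}_\tau(u)^2+2\tau(|u|-\tau)_+,\qquad \partial_\tau H_\tau(u)=(|u|-\tau)_+.$$

The objective is thus strictly concave in $\tau$, and its maximizer solves $\sum_i\mathbb E(|t_iZ|-\tau)_+=4\tau/\mu^2$. At this $\tau$, decompose

$$t_iz=\chi_i(z)+\rho_i(z),\qquad\chi_i(z)=\operatorname{clip}_\tau(t_iz).$$

Then

$$\sum_i\mathbb E|\rho_i(Z)|=\frac{4\tau}{\mu^2},\qquad \mathcal I(t)=\|\chi\|_\mu^2=\langle t,c(\chi)\rangle.\tag{4}$$

For any $\psi$, Cauchy–Schwarz gives

$$\langle t,c(\psi)\rangle\le\sum_i\mathbb E[\chi_i(Z)\psi_i(Z)]+\frac{4\tau}{\mu^2}\|\psi\|_\infty\le\sqrt{\mathcal I(t)}\,\|\psi\|_\mu,\tag{5}$$

with equality at $\psi=\chi$. Hence $\sqrt{\mathcal I}$ is a norm, and $\mathcal I(Xv)$ has a minimizer $v$ on $\{\ell^{\mathsf T}v=1\}$. Put $t=Xv$. By (5), every feasible $\psi$ has $\|\psi\|_\mu^2\ge1/\mathcal I(t)$.

The maximizing $\tau$ is unique, so the envelope theorem gives $\nabla\mathcal I(t)=2c(\chi)$. Optimality of $v$ makes $X^{\mathsf T}c(\chi)$ a multiple of $\ell$. Taking the inner product with $v$ and using (4) shows that the multiple is $\mathcal I(t)$. Thus $\chi/\mathcal I(t)$ is feasible and has squared norm $1/\mathcal I(t)$. This proves part 1.

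Part 2 holds because $\|\cdot\|_\mu$ is a norm and the constraint is linear.

For part 3, every feasible $\psi$ has $Q(\psi)\ge\|c(\psi)\|^2\ge V_0$. The OLS weights satisfy $c_i^2\le hV_0$. Put $u=\sqrt{2\ln n}$, so that $\mathbb E[Z\operatorname{clip}_u(Z)]=\Pr[|Z|\le u]\ge1-1/n$. The functions $c_i\operatorname{clip}_u/\Pr[|Z|\le u]$ are feasible, and they give

$$V\le\big(1+6/n+32h\ln n/\mu^2\big)V_0.$$

Now use $1/n\le h$ and $4\|\psi^*\|_\infty^2/\mu^2=V-Q(\psi^*)\le V-V_0$. ∎

## B. Proof of Theorem 3.2

The notation $\tilde O$ hides absolute constants and absolute powers of $L$. The constant $C$ is chosen last. We may therefore assume that every $\tilde O(a)$ below is at most a small constant times $\eta$, and that $n$ and $L$ are large. We often use

$$\frac1n\le h\le\frac h\mu\le\frac{h\sqrt p}\mu=a^5,\qquad h\omega\le2a^5.$$

"W.h.p." means with failure probability at most $e^{-C'L}$, for a large absolute constant $C'$. There are $\operatorname{poly}(n,L)$ such events, and their failure probabilities total at most $\nu/2$.

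### B.1 Whitening and Splitting

Let $U$ consist of the $n_0$ retained rows $u_i^{\mathsf T}$. Put $V_U=V_\mu(U,\ell)$ and $V_R=V_\mu(U_R,\ell)$.

**Claim B.1.** *W.h.p., if $\mathcal A$ occurs, then $n_0h\ge p/2$, $|P|\ge an_0/2$, and*

$$\|U_P^{\mathsf T}U_P/a-I\|\le\tfrac1{20},\qquad\|U_R^{\mathsf T}U_R-I\|\le\tfrac1{10},\qquad V_U\le V_R\le(1+\tilde O(a))V_U.$$

*If $X$ is well-spread, then w.h.p. $\mathcal A$ occurs and $\lambda^2V_U=V_\mu(X)$.*

*Proof.* W.h.p. every noise matrix in Step 1 has norm $\tilde O(h\sqrt p/(\mu\sqrt a))\le10^{-3}$. On $\mathcal A$ this gives $\|U^{\mathsf T}U-I\|\le1/50$, and taking traces gives $n_0h\ge p/2$. The scalar and matrix Chernoff bounds give the statements about $|P|$, $U_P$ and $U_R$, since $h/a\le a^4$.

Removing rows restricts the infimum (2), so $V_U\le V_R$. Conversely, let $\psi^*$ be optimal for $(U,\ell)$, and write

$$\sum_{i\in R}c_i(\psi^*)u_i=(1-a)\ell+d'.$$

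Hoeffding's inequality in each coordinate gives $\|d'\|^2=\tilde O(\sum_ic_i(\psi^*)^2\|u_i\|^2)=\tilde O(h)V_U$ w.h.p. By Proposition 3.1,

$$(1-a)\sqrt{V_R}\le\sqrt{V_U}+\sqrt{V_\mu(U_R,d')}\le\big(1+\tilde O(\sqrt{h\omega})\big)\sqrt{V_U}.$$

Now let $X$ be well-spread, and put $S=X^{\mathsf T}X$. Whenever $M\succeq S$, all rows have $\|u_i\|^2\le h$, and the next matrix lies between $S$ and $S+0.002M$. After $L$ updates,

$$S\preceq M\preceq(1/0.998+0.002^L\Lambda^2)S\preceq1.003S.$$

So the check passes and no row is discarded. The constraints $X^{\mathsf T}c=e_j$ and $U^{\mathsf T}c=\lambda\ell$ then coincide. ∎

Condition from now on on an outcome of Step 1 in $\mathcal A$ that has these properties. Step 1 does not read $y$. The retained rows therefore satisfy $y_i=u_i^{\mathsf T}\theta+\sigma Z_i$, with independent standard Gaussians $Z_i$. Here $\theta=M^{1/2}\beta$, $\beta_j=\lambda\ell^{\mathsf T}\theta$ and $\|\theta\|\le2\|U\theta\|\le2\Lambda$.

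### B.2 The Pilot Estimates

**Claim B.2.** *Fix a list of $O(n)$ vectors. W.h.p., every $w$ in the list satisfies*

$$|w^{\mathsf T}(\tilde\theta-\theta)|=\tilde O(\sigma\sqrt\omega/a)\|w\|,$$

*and $|\tilde\sigma/\sigma-1|=\tilde O(a^2/\sqrt{n_0h})$.*

*Proof.* Add the rows $u_i$ and the coordinate vectors to the list. Let $\hat\theta$ be the OLS fit on $P$. W.h.p. the following hold:

* $|w^{\mathsf T}(\hat\theta-\theta)|=\tilde O(\sigma/\sqrt a)\|w\|$ for all listed $w$, and hence $\|\hat\theta\|\le\sigma_0/n$;
* every OLS residual is $O(\sigma\sqrt L)$;
* the residual sum of squares is $\sigma^2(|P|\pm\tilde O(p+\sqrt{|P|}))$.

Put $D=I-U_P^{\mathsf T}U_P/a$ and $\Delta_k=\theta_k-\hat\theta$. In a round without clipping,

$$\Delta_{k+1}=D\Delta_k+\sigma_k\xi_k.$$

The $\xi_k\sim\mathcal N(0,\zeta_0^2I)$ are independent and may be drawn in advance, and $1/n\le\zeta_0=\tilde O(\sqrt h/(a\mu))$. W.h.p., $|w^{\mathsf T}D^m\xi_l|\le20^{-m}\tilde O(\zeta_0)\|w\|$ for all listed $w$ and all $m,l<4L$.

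We show by induction that $\sigma_k\ge\sigma/2$ and that nothing is clipped before round $k$. Assume this for $k$. The algorithm guarantees $\sigma_l\le2^{k-l}\sigma_k$ for $l\le k$. Unrolling the recursion and summing a geometric series gives

$$|w^{\mathsf T}\Delta_k|\le\sigma_k\,\tilde O(\zeta_0)\|w\|.\tag{6}$$

In particular, $|u_i^{\mathsf T}\Delta_k|\le\sigma_k\tilde O(a^4)$. The residuals in round $k$ are thus $O(\sigma_k\sqrt L)$, and none is clipped.

Their sum of squares exceeds the OLS one by $\|U_P\Delta_k\|^2=\sigma_k^2\tilde O(ph/(a\mu^2))$. W.h.p. the noise in this sum is $\sigma_k^2\tilde O(1/\mu)$, and $\tilde n=|P|\pm\tilde O(1/\mu)$. So the second entry in the maximum defining $\sigma_{k+1}^2$ is $\sigma^2\pm\varepsilon(\sigma^2+\sigma_k^2)$, where

$$\varepsilon=\tilde O\Big(\frac1{\sqrt{an_0}}+\frac{p+1/\mu+ph/(a\mu^2)}{an_0}\Big).$$

Since $\sqrt{h/n_0}\le h\sqrt{2/p}$, we get $\varepsilon\sqrt{n_0h}=\tilde O(a^2+a^4+a^8)$. In particular, $\varepsilon=\tilde O(a^2)$.

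If $\sigma_k\ge\sigma$, the first entry of the maximum gives $\sigma_{k+1}\ge\sigma/2$. Otherwise the second entry does. This completes the induction.

We also have $\sigma_{k+1}^2\le\sigma_k^2/4+(1+\varepsilon)\sigma^2$. Since $\sigma_0/\sigma\le n^2\Lambda^2$, this gives $\sigma_{4L-1}^2\le2\sigma^2$. The last maximum is therefore attained by its second entry, and $\sigma_{4L}^2=(1\pm3\varepsilon)\sigma^2$. Rounding adds relative error at most $1/n\le a^2/\sqrt{n_0h}$. Finally, (6) at $k=4L$ and the bound on $\hat\theta$ give the first assertion. ∎

### B.3 The Clipping Functions

For the selected $\tau$ and $\psi$, put $W=Q(\psi)+4\tau^2/\mu^2$ and $d=\ell-U_R^{\mathsf T}c(\psi)$.

**Claim B.3.** *W.h.p., both $W$ and $\tilde W$ equal $(1\pm\tilde O(a))V_R$, and $\omega\|d\|^2=\tilde O(a^4)V_R$.*

*Proof.* The grid has $\tilde O(1/a)$ points. For each of them, the update is

$$v_{k+1}=v_k+\tfrac\Theta N(g_k+\xi_k),\qquad g_k=\ell-U_R^{\mathsf T}c(\psi_k),\qquad\xi_k\sim\mathcal N(0,N\zeta^2I),$$

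where $\psi_k=(\psi_{k,i})_i$ and $\tau^2h\le\zeta^2=\tilde O(\tau^2h/(a^2\mu^2))$. We have $\|g_k\|\le1+2\sqrt n\,\tau\le4\sqrt n\,\tau$. Hence $\|g_k+\xi_k\|^2=\tilde O(N\zeta^2p)$ w.h.p.

Call $\tau$ *moderate* if $4\tau^2/\mu^2\le2V_R$. Since $V_R\ge\frac12$ and $\tau^2\le L^2h$, a moderate $\tau$ has $\tau^2\omega=\tilde O(h)V_R$. Therefore

$$\Theta\zeta^2p=\tilde O\Big(\frac{h^2p}{a^6\mu^2}\Big)V_R=\tilde O(a^4)V_R.\tag{7}$$

Let $\psi^*$ be optimal for $(U_R,\ell)$. Feasibility gives $\|\psi^*\|_\infty\ge1/(2\sqrt n)$, and Proposition 3.1 gives $\|\psi^*\|_\infty=O(\sqrt{hL})$. Some grid point $\tau$ therefore lies between $\|\psi^*\|_\infty$ and $(1+a)\|\psi^*\|_\infty$. It is moderate, and we analyze its run first.

The value $\psi_{k,i}(z)$ minimizes $f^2-2f\,u_i^{\mathsf T}v_k\,z$ over $|f|\le\tau$. Compare it with $f=\psi_i^*(z)$, take expectations, and sum over $i$. This gives

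$$2\langle g_k,v_k\rangle\le Q(\psi^*)-Q(\psi_k).$$

Expanding $\|v_{k+1}\|^2$, summing over $k$ and using (7), we obtain for every $m\le N$

$$\frac{\|v_m\|^2}\Theta+\frac1N\sum_{k<m}Q(\psi_k)\le Q(\psi^*)+\frac2N\sum_{k<m}\langle\xi_k,v_k\rangle+\tilde O(a^4)V_R.\tag{8}$$

Insert the indicator of $\|v_k\|^2\le2\Theta V_R$ into the sum on the right. The result is a martingale with conditionally Gaussian increments. Its total conditional variance is at most $8\Theta\zeta^2V_R=\tilde O(a^4)V_R^2$, so w.h.p. it stays within $\tilde O(a^2)V_R$. By (8) and induction on $m$, every indicator then equals one.

Convexity of $Q$ now shows that this run satisfies

$$Q(\psi)+\frac{4\tau^2}{\mu^2}+\frac{\|v_N\|^2}\Theta\le(1+\tilde O(a))V_R.\tag{9}$$

W.h.p. the noise in Step 4 is $\tilde O(\tau^2/(a\mu))=\tilde O(a^4)$ at every grid point. Thus the selected run also satisfies (9), and its $\tau$ is moderate.

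For the selected run,

$$d=\frac1N\sum_kg_k=\frac{v_N}\Theta-\frac1N\sum_k\xi_k.$$

W.h.p. the last average has squared norm $\tilde O(\zeta^2p)$ at every grid point. Using (7), (9) and $\omega/\Theta=a^4$, we get $\omega\|d\|^2=\tilde O(a^4)V_R$. Proposition 3.1 supplies the remaining inequality:

$$\sqrt{V_R}\le\|\psi\|_\mu+\sqrt{V_\mu(U_R,d)}\le\sqrt W+\tilde O(a^2)\sqrt{V_R}.\qquad∎$$

### B.4 The Distribution of the $t$-Value

Put $\Delta=(\theta-\tilde\theta)/\tilde\sigma$, $s_i=u_i^{\mathsf T}\Delta$ and $q=\sigma/\tilde\sigma$. Then

$$\sqrt{\tilde W}\,\tilde t=-\ell^{\mathsf T}\Delta+\sum_{i\in R}\psi_i(qZ_i+s_i)+\mathcal N\Big(0,\frac{4\tau^2}{(1-3a)\mu^2}\Big).\tag{10}$$

Steps 1–4 do not read the responses in $R$. Conditionally on these steps, the random terms in (10) are independent. We compute their mean and variance.

**Expansion.** Write $\|\psi_i\|_2^2=\mathbb E\psi_i(Z)^2$ and

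$$m_i(s,q)=\mathbb E\psi_i(qZ+s)=\mathbb E[\psi_i(Z)\mathcal L_{s,q}(Z)],\qquad\mathcal L_{s,q}(z)=q^{-1}e^{z^2/2-(z-s)^2/(2q^2)}.$$

For $|s|\le1$ and $|q-1|\le0.1$, the derivatives of $\mathcal L_{s,q}$ in $(s,q)$ of order at most three are uniformly bounded in $L^2(\mathcal N(0,1))$. Also, $m_i$ is odd in $s$. With $c_i^q=\partial_sm_i(0,q)$, Taylor's theorem and Cauchy–Schwarz give

$$m_i(s,q)=c_i^q\,s+O(\|\psi_i\|_2|s|^3),\qquad c_i^q=c_i(\psi)+O(\|\psi_i\|_2|q-1|).\tag{11}$$

Put $d_q=\ell-U_R^{\mathsf T}c^q$. Because $\tilde\sigma$ is rounded, $q$ has only $O(n)$ possible values in $[0.9,1.1]$. The corresponding vectors $d_q$ are determined by Steps 3 and 4, which are independent of Step 2 given Step 1. We may therefore apply Claim B.2 to all of them, together with the rows and the coordinate vectors. W.h.p.,

$$|d_q^{\mathsf T}\Delta|=\tilde O(\sqrt\omega/a)\|d_q\|,\qquad\|s\|_\infty=\tilde O(\sqrt{h\omega}/a),\qquad\|s\|_2=\tilde O(\sqrt{p\omega}/a).\tag{12}$$

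In particular, $\|s\|_\infty$ and $|q-1|$ are both $\tilde O(a)$.

**The mean.** By (11), the conditional mean of (10) is

$$-d_q^{\mathsf T}\Delta+O\Big(\sum_i\|\psi_i\|_2|s_i|^3\Big).$$

We have $\omega Q(\psi)\le W+hn_0\tau^2/\mu^2\le3n_0hW$. Claims B.2 and B.3 then give

$$\omega\|d_q\|^2=O\big(\omega\|d\|^2+(q-1)^2\omega Q(\psi)\big)=\tilde O(a^4)W.$$

By (12), the linear term is $\tilde O(a)\sqrt W$.

For the cubic term there are two cases. If $h\le\mu^2$, then $\omega\le2$, and the sum is at most

$$\sqrt{Q(\psi)}\,\|s\|_2\|s\|_\infty^2=\tilde O(h\sqrt p/a^3)\sqrt W=\tilde O(a^2)\sqrt W.$$

If $h>\mu^2$, then $\omega\le2h/\mu^2$. Since $\tau\le\mu\sqrt W$, the sum is at most

$$\tau\|s\|_2^2\|s\|_\infty=\tilde O\big(ph^2/(\mu^2a^3)\big)\sqrt W=\tilde O(a^7)\sqrt W.$$

**The variance.** For $|z|\le L$ we have $\mathcal L_{s_i,q}(z)=1\pm\tilde O(a)$. The set $|z|>L$ has mass at most $n^{-2}$ under both $\mathcal N(0,1)$ and $\mathcal N(s_i,q^2)$. Hence

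$$\mathbb E\psi_i(qZ+s_i)^2=(1\pm\tilde O(a))\|\psi_i\|_2^2\pm O(\tau^2/n^2).$$

By (11), $m_i(s_i,q)^2=\tilde O(a^2)\|\psi_i\|_2^2$. Summing over $i$ and adding the noise, the conditional variance of (10) is $(1\pm\tilde O(a))W$.

**Conclusion.** Given any outcome of Steps 1–4 with the above properties,

$$\tilde t=(1\pm\tilde O(a))\,S\pm\tilde O(a),$$

where the two error terms are constants and $S$ has variance one. The variable $S$ is a sum of a centered Gaussian and of independent centered variables bounded by $O(\tau/\sqrt W)=\tilde O(\sqrt h)$.

For $0\le x\le2\sqrt L$, moving $x$ by $\tilde O(a)$ changes $\bar\Phi(x)$ by a factor $1\pm\tilde O(a)$. So (F1) shows that the conditional probability of $\tilde t>x$ is within a factor $e^{\pm\eta}$ of $\bar\Phi(x)$. For $x>2\sqrt L$, both quantities are below $\nu/2$ by monotonicity. The same argument applies to $-\tilde t$. Averaging over Steps 1–4 proves part 1.

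For part 2, Claims B.1–B.3 give

$$\tilde s^2=\lambda^2\tilde\sigma^2\tilde W=(1\pm\tilde O(a))\,\sigma^2V_\mu(X).\qquad∎$$

## C. Proof of Theorem 4.1

The bound on $\kappa$ follows from (2) and Proposition 3.1. Write $V=V_\mu(X)$, and let $\phi(y)$ be the rejection probability on input $y$. Put $J=\varphi\circ\Phi^{-1}$, with $J(0)=J(1)=0$. This function is concave, so

$$J(u)\ge\sqrt{2/\pi}\,\min\{u,1-u\}.\tag{13}$$

Let $\operatorname{osc}_i\phi$ be the supremum minus the infimum of $\phi$ as $y_i$ alone varies. We claim that, for every $y$,

$$\operatorname{osc}_i\phi\le\mu J(\phi(y))+\mu^2/4.\tag{14}$$

Under $\mu$-GDP, $\Phi^{-1}(\phi)$ stays in an interval of length $\mu$ as $y_i$ varies, and (14) follows from $|\varphi'|\le\frac14$. Under $(\epsilon,\delta)$-privacy, $\operatorname{osc}_i\phi\le(e^\epsilon-1)\min\{\phi(y),1-\phi(y)\}+\delta$, and (14) follows from (13). Privacy is used only through (14).

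Assume $\beta_j>b$; the other case is symmetric. Put $t=Xv$ and $\beta'=\beta-(\beta_j-b)v$. For a standard Gaussian vector $\mathbf Z=(Z_i)$, let

$$f(\vartheta)=\mathbb E\,\phi\big(X\beta'+\sigma(\vartheta t+\mathbf Z)\big).$$

Then $f(0)\le\alpha$ and $f((\beta_j-b)/\sigma)\ge1-\alpha'$. Differentiating the Gaussian density and using the decomposition of Appendix A.2,

$$f'(\vartheta)=\mathbb E\Big[\phi\sum_i\chi_i(Z_i)\Big]+\sum_i\mathbb E[\phi\,\rho_i(Z_i)].$$

Each $\rho_i(Z_i)$ has mean zero. Conditioning on the other coordinates gives

$$\mathbb E[\phi\,\rho_i(Z_i)]\le\tfrac12\,\mathbb E|\rho_i(Z)|\cdot\mathbb E\operatorname{osc}_i\phi.$$

By (4) and (14),

$$f'(\vartheta)\le\mathbb E\Big[\phi\sum_i\chi_i(Z_i)\Big]+\frac{2\tau}\mu\,\mathbb EJ(\phi)+\frac\tau2.\tag{15}$$

To keep the sharp constant, we bound the first two terms together. Take an independent $\xi\sim\mathcal N(0,1)$, and let $F$ be the event $\xi>-\Phi^{-1}(\phi)$. Given $\mathbf Z$, this event has probability $\phi$, and $\mathbb E[\xi\mathbf 1_F\mid\mathbf Z]=J(\phi)$. The two terms therefore equal $\mathbb E[Y\mathbf 1_F]$, where

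$$Y=\sum_i\chi_i(Z_i)+\frac{2\tau}\mu\,\xi,\qquad\operatorname{Var}Y=\|\chi\|_\mu^2=\frac1V,\qquad\Pr[F]=f(\vartheta).$$

By (F2), $Y$ can be coupled to $Y'\sim\mathcal N(0,1/V)$ with $\mathbb E|Y-Y'|\le\tau$. Among events of a given probability, an upper tail of $Y'$ maximizes the integral of $Y'$. Hence $\mathbb E[Y\mathbf 1_F]\le J(f(\vartheta))/\sqrt V+\tau$.

Since $\|\psi^*\|_\infty=V\tau$, we have $\kappa=2\tau\sqrt V$. Inequality (15) becomes

$$f'(\vartheta)\le\frac{J(f(\vartheta))+\frac34\kappa}{\sqrt V}.$$

Choose a subinterval of $[0,(\beta_j-b)/\sigma]$ on which $f$ goes from $\alpha$ to $1-\alpha'$ and stays between these values. There, (13) gives $J(f)\ge\frac34\min\{\alpha,\alpha'\}$. Consequently,

$$\frac{d}{d\vartheta}\Phi^{-1}(f)=\frac{f'}{J(f)}\le\frac{1+\kappa/\min\{\alpha,\alpha'\}}{\sqrt V}.$$

The left side integrates to $z_\alpha+z_{\alpha'}$ over the subinterval, which proves the theorem. ∎

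## D. Proof of Corollary 3.4

For part 1, take $v=e_j$ in Appendix A.2. Then $t_i=\pm1$ and $c(\chi)=\Pr[|Z|\le\tau]\,t$. Orthogonality gives $X^{\mathsf T}c(\chi)=n\Pr[|Z|\le\tau]\,e_j$. So $v$ meets the first-order condition of the convex problem (1), and (4) gives its value.

For part 2, a linear change of variables reduces the claim to $\Sigma=I$ and $j=1$. Taking $v=e_1$ in (1),

$$\frac1{nV_\mu(X)}\le\max_{\tau'\ge0}\Big\{\frac2n\sum_i\mathbb E_ZH_{\tau'}(x_{i1}Z)-\frac{4\tau'^2}k\Big\}.$$

By the law of large numbers, these concave functions of $\tau'$ converge pointwise in probability. The limit has its unique maximum $\mathcal E(k)$ at $\tau$, so the maxima converge to $\mathcal E(k)$.

For the converse, take $\psi_i(z)=\operatorname{clip}_\tau(x_{i1}z)$, and write $X^{\mathsf T}c(\psi)=m\,e_1+d$ with $d\perp e_1$. Both $m/n$ and $\|\psi\|_\mu^2/n$ tend to $\mathcal E(k)$ in probability. Given the first column, the other $p-1$ coordinates of $d$ are independent $\mathcal N(0,\|c(\psi)\|^2)$ variables. Hence $\|d\|^2=O_P(np)$.

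With probability tending to one, $X^{\mathsf T}X\succeq nI/2$ and the leverage is $O((p+\ln n)/n)$. Proposition 3.1 then gives

$$V_\mu(X,d)=O_P\big(p(p+\ln n)\ln n\big)=o_P(n).$$

The triangle inequality $m\sqrt{V_\mu(X)}\le\|\psi\|_\mu+\sqrt{V_\mu(X,d)}$ now yields $nV_\mu(X)\le1/\mathcal E(k)+o_P(1)$. ∎
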